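# On the Sample Complexity of Model-Free Learning in Stochastic Games and its Separation from Model-Based Learning

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We prove that, in the phased (synchronous) and the IID settings, model-free learners need polynomially more samples than model-based learners to solve tabular stochastic games. The gap appears once the accuracy $\varepsilon$ exceeds $\sqrt H$ by a polynomial factor, where $H$ is the effective horizon.

   **Context:** Jin et al. (2024) asked whether the sample complexity gap between the two approaches can be closed. For MDPs it can (arXiv:2612.20059). For games, model-based learning is optimal at every accuracy (Cui & Yang, 2021), whereas the optimal model-free guarantee covers $\varepsilon\le 1$ (Sidford et al., 2020).

2. We give a model-free algorithm for games that uses $\tilde O(H^3/\varepsilon^2+H^{5/2}/\varepsilon)$ samples per state-action pair. This rate is optimal among model-free learners for $\varepsilon\le H^{7/8}$.

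   **Context:** Truncated variance reduction (Jin et al., 2024) gives $\tilde O(H^3/\varepsilon^2+H^2)$ for MDPs. Our second term is the geometric mean of these two terms.

## Abstract

We ask whether a learner whose memory is about the size of a Q-table can solve a discounted turn-based stochastic game as efficiently as a learner that stores a model. In the phased setting, we show that the answer changes at accuracy $\varepsilon\approx\sqrt H$. Below this threshold, bootstrapping with control variates attains the model-based rate $\tilde O(H^3/\varepsilon^2)$. Above it, no model-free learner does, even with unlimited computation. The optimal model-free rate is $\tilde\Theta(H^3/\varepsilon^2+H^{5/2}/\varepsilon)$ for $\varepsilon\le H^{7/8}$, and a polynomial separation persists up to $\varepsilon=H/256$. The lower bound rests on games in which evidence cannot be pooled across states, and in which the useful statistic of a sample becomes known only after the sample has been discarded.

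## 1 Introduction

A model-based learner stores the transitions it observes and plans with them afterwards. A model-free learner uses each transition to update a table of values and then forgets it. Whether forgetting costs samples has been studied since Kearns & Singh (1998). For tabular MDPs, the apparent costs were removed one after another (Sidford et al., 2018; Jin et al., 2024; arXiv:2612.20059). For two-player games, the question has remained open.

Our starting point is the analysis of phased temporal difference (TD) learning by Pan & Schölkopf (2026). They show that the variance of bootstrapped estimates obeys the same recursion as the variance of the return. They also identify why bootstrapping can do better: it *pools* independent evidence collected at many states. Their results concern the evaluation of a fixed policy. We apply both ideas to games under a memory constraint. The recursion determines how long an old value estimate remains a useful control variate, and pooling is the mechanism that a hard instance has to disable.

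Specifically, we show that:

- An old estimate is a good control variate until the values have moved by $\sqrt H$. Refreshing it at this pace gives the rate $\tilde O(H^3/\varepsilon^2+H^{5/2}/\varepsilon)$ (Theorem 1).
- In some games, pooling is impossible and the refreshes cannot be avoided by any model-free learner (Theorem 2).

The two bounds locate the threshold up to logarithmic factors. Their rates do not match for $\varepsilon>H^{7/8}$.

## 2 Background

We consider a finite turn-based zero-sum stochastic game (Shapley, 1953) with rewards $r(s,a)\in[0,1]$, transition kernel $P$, and discount factor $\gamma=1-1/H$. Each state belongs to either Max or Min and has its own action set. The total number of state-action pairs is $K$.

For a function $f$ on states, $Pf(s,a)$ and $\sigma^2(f)(s,a)$ denote the mean and variance of $f$ at the next state. The value of the game is the unique solution of
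$$V^*(s)=\operatorname{opt}_a\{r(s,a)+\gamma PV^*(s,a)\},$$
where $\operatorname{opt}$ is $\max$ or $\min$ according to the owner of $s$. For a policy $\pi$ of Max, let $V^\pi$ be its value against a best response. The policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$. Statements about Min follow by symmetry.

We say that a deterministic policy $\pi$ *certifies* $V$ if $V(s)\le r(s,a)+\gamma PV(s,a)$ holds for $a=\pi(s)$ at Max states and for every $a$ at Min states. By monotonicity of the Bellman operator, this implies $V\le V^\pi\le V^*$.

**Phased Setting.** The learner knows everything except $P$. In each *round*, it receives one independent next state from every pair (Kearns & Singh, 1998). A *phase* is a group of consecutive rounds. The number of rounds equals the number of samples per pair.

**Model-Free Learning.** Between rounds, the learner retains only a string of $\mu K$ bits, and its output is computed from the final string. The update rule may be randomized, may depend on the round, and may use unlimited computation. Following Jin et al. (2024), we call the learner *model-free* if $\mu$ is polylogarithmic in the problem parameters.

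**Control Variate.** Given an accurate estimate of $PV_{\rm old}$, one can estimate $PV$ by sampling only $V-V_{\rm old}$. This requires one stored number per pair, and it is cheap while $V$ stays close to $V_{\rm old}$.

Throughout, $C$ and $c$ are positive absolute constants, $\log$ is the natural logarithm, and tildes hide logarithmic factors.

## 3 Variance of Bootstrapping in Games

The algorithm starts from $V\equiv0$ and an arbitrary $\pi$. It runs one epoch for each $u=H,H/2,H/4,\dots$ with $u>\varepsilon$. An epoch starts from the previous output, denoted $V_0$, and reduces the error from $u$ to $u/2$. Table 1 lists its parameters for a failure probability $\delta$.

**Table 1:** Parameters of an epoch.

| Variable | Def. | Description |
|---|---|---|
| $T$ | $\lceil 3H\rceil$ | Number of phases |
| $\Lambda$ | $\log(2KT\lceil\log_2(H/\varepsilon)\rceil/\delta)$ | Confidence factor |
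| $v$ | $2u/H$ | Largest increment per phase |
| $\tau$ | $u/(80H)$ | Tolerance |
| $\theta$ | $u/(576H^2)$ | Variance penalty |
| $L$ | $\min\{T,\lceil\sqrt H/v\rceil\}$ | Phases between refreshes |
| $n_1$ | $\lceil3\Lambda/(\theta\tau)\rceil$ | Sample size of a refresh |
| $n_2$ | $\lceil v^2L\Lambda/(2\tau^2)\rceil$ | Sample size of a correction |

**Phased Update.** Phase $t=0,\dots,T-1$ maintains an estimate $G(s,a)$ of $PV_t(s,a)$ for every pair.

1. If $L$ divides $t$, use $2n_1$ rounds. Let $Y_i,Y_i'$ be the values of $V_t$ at the sampled next states, and set $G=\frac1{n_1}\sum_{i=1}^{n_1}\big(Y_i-\theta(Y_i-Y_i')^2\big)$.
2. Otherwise, use $n_2$ rounds and add the sample mean of $V_t-V_{t-1}$ to $G$.
3. Let $Q_t$ be $r+\gamma(G-2\tau)$, rounded down to a multiple of $\tau$.
4. Let $V_{t+1}(s)$ be $\operatorname{opt}_aQ_t(s,a)$, clipped to $[V_t(s),V_t(s)+v]$. If the value of a Max state increases, set $\pi(s)$ to a maximizing action.

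Clipping and the recursive corrections in step 2 are due to Jin et al. (2024). Pessimistic monotone updates are used as in Sidford et al. (2018; 2020). The new elements are the refresh schedule and its analysis. Let $t_0=L\lfloor t/L\rfloor$ be the latest refresh.

**Lemma 1.** *With probability at least $1-\delta$, the current policy always certifies the current values, and in every phase*
$$0\le r+\gamma PV_t-Q_t\le4\gamma\theta\,\sigma^2(V_{t_0})+5\tau.$$

See Appendix A.1 for a proof. To sum the variances over phases, we add second moments to the error. The identity $P(f^2)=(Pf)^2+\sigma^2(f)$ then absorbs each one-step variance, as in the recursions of Sobel (1982) and Pan & Schölkopf (2026). Define
$$e_t=V^*-V_t,\qquad \Psi_t=e_t+\alpha\big(e_t^2+(V^*)^2\big),\qquad\alpha=24\theta=\frac{u}{24H^2}.$$

**Lemma 2.** *On the event of Lemma 1, if $e_0\le u$, then $\|\Psi_{t+1}\|_\infty\le\gamma\|\Psi_t\|_\infty+u/(4H)$.*

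*Proof.* We have $0\le e_t\le u\le H$, so $0\le\Psi_t\le2u$. If $V_{t+1}(s)=V_t(s)+v$, then
$$\Psi_{t+1}(s)\le\|\Psi_t\|_\infty-2u/H\le\gamma\|\Psi_t\|_\infty.$$

Otherwise $V_{t+1}(s)\ge\operatorname{opt}_aQ_t(s,a)$. At a Max state, let $a$ be an optimal action of the true game. At a Min state, let $a$ minimize $Q_t(s,\cdot)$. In both cases,
$$V_{t+1}(s)\ge Q_t(s,a),\qquad V^*(s)\le r(s,a)+\gamma PV^*(s,a).$$
Below, all means and variances are taken at $(s,a)$.

Write $V_{t_0}=V^*-e_t-(V_t-V_{t_0})$, and note that $\|V_t-V_{t_0}\|_\infty\le(L-1)v\le\sqrt H$. Lemma 1 then gives $e_{t+1}(s)\le\gamma Pe_t+\beta$, where
$$\beta=12\gamma\theta\big(\sigma^2(V^*)+\sigma^2(e_t)\big)+12\theta H+5\tau.$$
Both $e_{t+1}(s)$ and $\gamma Pe_t$ lie in $[0,u]$, so $e_{t+1}(s)^2\le(\gamma Pe_t)^2+2u\beta$. Similarly, $V^*(s)^2\le(\gamma PV^*)^2+2H$. Since $2\alpha u\le1$,
$$\begin{aligned}\Psi_{t+1}(s)&\le\gamma Pe_t+\alpha\gamma\big((Pe_t)^2+(PV^*)^2\big)+2\alpha H+2\beta\\&=\gamma P\Psi_t+3\alpha H+10\tau\\&=\gamma P\Psi_t+u/(4H).\qquad\blacksquare\end{aligned}$$

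Iterating this recursion gives the upper bound.

**Theorem 1.** *For $0<\varepsilon<H$, with probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal policy and values within $\varepsilon$ of $V^*$. It stores $O(\Lambda+\log(H/\varepsilon))$ bits per pair, and the number of rounds is*
$$O\left(\Lambda\Big(\frac{H^3}{\varepsilon^2}+\frac{H^{5/2}}{\varepsilon}\Big)\right).$$

See Appendix A.2 for a proof.

**Where does the second term come from?** The last epoch moves the values by about $\varepsilon$, so it refreshes the control variate about $\varepsilon/\sqrt H$ times. Each refresh costs about $H^3/\varepsilon^2$ rounds. A learner with a model could reuse its old samples instead. We show next that this difference is unavoidable.

## 4 Memory and the Loss of Pooling

Let $H$ be large and $\sqrt H\le\varepsilon\le H/256$. Set
$$\rho=16\varepsilon,\quad B=\lfloor\sqrt H/2\rfloor,\quad\eta=\frac{10\rho}{HB},\quad d=\lceil2\log_2H\rceil,\quad J=2^d,\quad m=\lceil H^{12}\rceil.$$
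Then $1/H\le\eta\le1/B$. Fix an integer $D$ with $1\le D\le4\varepsilon/B$. For $j,z\in\{0,1\}^d$, let $\chi_j(z)=(-1)^{\langle j,z\rangle}$.

**Keys and Ladders.** The game depends on *keys* $j_1,\dots,j_{D+1}\in\{0,1\}^d$. We set $j_1=0$ and draw the others independently and uniformly. Each *stage* $k\in\{0,\dots,D\}$ contains $2d$ *ladders* $(k,i,y)$, with $i\in[d]$ and $y\in\{0,1\}$. A ladder is *on* if the $i$th bit of $j_{k+1}$ is $y$, and *off* otherwise. The on ladders of a stage thus spell out the key of the next stage.

Each ladder has a *hub* state at every level $\ell\in\{-B,\dots,B\}$. The hubs of stage 0 have only a self-loop. A ladder of stage $k\ge1$ has the following states.

- **End hubs** ($|\ell|=B$) have one action. It moves to the neighboring hub with probability $1/(2B)$ and otherwise stays.
- **Sites** are the hubs with $|\ell|<B$. They belong to Max and have $m$ actions. At each site $p$, one action $a_p$ is *marked*, independently and uniformly. Every action leads to a random test state $(z,b)$ of the same ladder and level, with $z$ uniform on $\{0,1\}^d$ and $b\in\{\pm1\}$. For the marked action of an on ladder, $\mathbb E[b\mid z]=\eta\chi_{j_k}(z)$. In all other cases, $\mathbb E[b\mid z]=0$.
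- **Test states** belong to Max. From $(z,b)$ at level $\ell$, Max can move down to the hub at level $\ell-1$. Alternatively, Max can choose any $j$ with $\chi_j(z)=b$ and move up to the claim state $j$ at level $\ell+1$.
- **Claim states** belong to Min. From claim $j$, Min can accept by moving to the hub of the same ladder and level. Alternatively, Min can challenge any bit $i$ by moving to the hub of ladder $(k-1,i,j(i))$ at the same level.

Finally, at a *root* state of level 0, Max chooses between the level-0 hubs of the ladders $(D,1,0)$ and $(D,1,1)$. The number of sites is $R=2dD(2B-1)\le H^2$. Since the marked and unmarked site actions outnumber all other pairs, $K\le2mR\le H^{15}$.

**Rewards.** Define an auxiliary payoff $g$ to be $+B$ for moving up from a test state, $-B$ for moving down from one, $\rho/H$ on the self-loops of the on ladders of stage 0, and 0 elsewhere. Let $\Phi(s)$ be $B$ times the level of $s$, and set
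$$r=\tfrac12\big(1+g+\Phi-\gamma P\Phi\big).$$
This is potential-based shaping (Ng et al., 1999). If $w$ is the value of the game with payoffs $g$, then $V^*=(H+\Phi+w)/2$.

**Lemma 3.** *The rewards lie in $[0,1]$ and do not depend on the keys or the marked actions. At a hub of stage $k$ and level $\ell$,*
$$w\ge\rho(1-2\ell^2/H)\ \text{ if the ladder is on},\qquad w\le2kB\ \text{ if it is off}.$$

See Appendix A.3 for a proof. Informally, a false claim is challenged into an off ladder, so Max benefits from moving up only when $b=\chi_{j_k}(z)$. The level then performs a random walk, which Max can bias only in an on ladder. The advantage of being on shrinks by just $2B$ per stage, so it survives about $\varepsilon/\sqrt H$ stages.

### 4.1 What One Phase Reveals

Let $\Gamma=\lceil400\log H\rceil$ and $\zeta=H^{-5}$. We group the rounds into phases of length
$$n=\lfloor1/(\Gamma\eta^2)\rfloor\ge cH^3/(\varepsilon^2\log H).$$
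We call the data of a site *blank* if all of its samples $(z,b)$ are independent and uniform.

**Lemma 4.** *Fix all keys and any set of sites. After averaging over their marked actions, one phase of data from these sites is within total variation distance $\zeta$ of blank data.*

*Proof.* Given the keys, different sites are independent. At a site of an on ladder, the likelihood ratio against blank data is an average of $m$ terms, one for each action. Under blank data, these terms are independent, with mean 1 and second moment $(1+\eta^2)^n\le2$. The $\chi^2$-divergence of a site is therefore at most $1/m$. The total KL divergence is at most $R/m\le H^{-10}$, and Pinsker's inequality applies. $\blacksquare$

A learner must therefore combine evidence from several phases. This is easy if it knows $j_k$, since it can keep the running sum of $b\chi_{j_k}(z)$ for each action. The next lemma shows that it is hard without the key. Let $h(p,q)=1-\sum_x\sqrt{p(x)q(x)}$ denote the squared Hellinger distance. Let $\Theta_{>t}$ consist of $j_{t+1},\dots,j_{D+1}$ and the marked actions of the stages after $t$.

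**Lemma 5.** *Let $t\ge1$, and let $W\in\{0,1\}^M$ be a randomized function of one phase of data from the stages after $t$. Write $p_{\Theta_{>t}}$ for its law given $\Theta_{>t}$, and $p_0$ for its law on blank data. Then*
$$\mathbb E\,h(p_{\Theta_{>t}},p_0)\le C\Gamma\eta^2M/m+H^{-2}.$$

See Appendix A.4 for a proof. Together, the two lemmas limit the learner to one stage per phase.

**Theorem 2.** *There are absolute constants $c,H_0>0$ such that the following holds for $H\ge H_0$, $\sqrt H\le\varepsilon\le H/256$ and $\mu\ge1$. There is a family of games with common states, actions and rewards, and with $K\le H^{15}$ pairs, on which a learner with $\mu K$ bits needs at least*
$$\frac{cH^3}{\varepsilon^2\log H}\cdot\min\left\{\frac{\varepsilon}{\sqrt H},\ \frac{H^{5/4}}{\varepsilon\sqrt\mu\,\log H}\right\}$$
*rounds in the worst case to return an $\varepsilon$-optimal policy, or values within $\varepsilon$ of $V^*$, with probability $2/3$. A learner that stores its samples needs only $O(H^3\varepsilon^{-2}\log H)$ rounds on the same family.*

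See Appendix A.5 for a proof and for the extension to the IID setting.

**Why does pooling not help?** All $2B-1$ sites of a ladder carry independent evidence about the same bit. This is the situation in which bootstrapping gains the most. If the marked actions were known, averaging over the sites would shorten each stage by a factor of about $B$. Since $D\le B$, the separation would disappear. Hiding the informative action independently at each site removes this gain, as Lemma 4 shows.

**A remark on sample efficiency.** Combining the two theorems gives the following comparison, proved in Appendix A.6 and illustrated in Table 2.

**Corollary 1.** *Let $H\ge H_0$ and $\varepsilon\le H/256$.*

1. *For $\varepsilon\le H^{7/8}$, the optimal number of rounds for model-free learners is $\tilde\Theta(H^3/\varepsilon^2+H^{5/2}/\varepsilon)$.*
2. *For $\varepsilon\ge\sqrt H$, it exceeds $H^3/\varepsilon^2$ by a factor of $\tilde\Omega(\min\{\varepsilon/\sqrt H,H^{1/4}\})$.*
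3. *For $\varepsilon\ge H^{1/2+\kappa}$ with fixed $\kappa>0$, attaining $\tilde O(H^3/\varepsilon^2)$ rounds requires $\tilde\Omega(H^{5/2}/\varepsilon^2)$ bits per pair.*

**Table 2:** Samples per pair, up to logarithmic factors.

| $\varepsilon$ | $1$ | $H^{1/2}$ | $H^{3/4}$ | $H^{7/8}$ | $H/256$ |
|---|---|---|---|---|---|
| Model-based | $H^3$ | $H^2$ | $H^{3/2}$ | $H^{5/4}$ | $H$ |
| Model-free, lower bound | $H^3$ | $H^2$ | $H^{7/4}$ | $H^{13/8}$ | $H^{5/4}$ |
| Model-free, upper bound | $H^3$ | $H^2$ | $H^{7/4}$ | $H^{13/8}$ | $H^{3/2}$ |

## 5 Related Work

The minimax rate $H^3/\varepsilon^2$ for MDPs is due to Azar et al. (2013), and Li et al. (2020) attained it at every accuracy with a model. Model-free methods reached it for $\varepsilon\le1$ (Sidford et al., 2018), then for $\varepsilon\le\sqrt H$ (Jin et al., 2024), and recently for all $\varepsilon$ (arXiv:2612.20059). The last work and Zurek & Chen (2026) also treat average-reward MDPs. For turn-based games, the closest results are those of Sidford et al. (2020) and Cui & Yang (2021). Earlier separations between model-free and model-based learning concern function approximation (Sun et al., 2019) or particular algorithms for linear control (Tu & Recht, 2019). We know of no earlier separation that holds in the tabular setting for all learners with small memory.

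Pooling as an explanation for the efficiency of TD was studied by Cheikhi & Russo (2023) and Pan & Schölkopf (2026). Our lower bound also draws on learning under information constraints. A single site is a hide-and-seek problem (Shamir, 2014; Dagan & Shamir, 2018) with a hidden parity (Raz, 2016). We analyze it through sub-Gaussian likelihood ratios, in the spirit of Acharya et al. (2023), and combine sites by a direct-sum argument, as in Braverman et al. (2016). The chain of keys is a form of pointer chasing (Nisan & Wigderson, 1993).

## 6 Discussion

In stochastic games, discarding samples costs nothing beyond logarithmic factors up to accuracy $\sqrt H$, and costs a polynomial factor beyond it. The threshold has the same origin in both proofs. Over $H$ steps, the total variance of the values is at most about $H^2$, so a typical one-step fluctuation is at most about $\sqrt H$. This is the distance over which a control variate stays useful, and it is also the value that one stage of the hard game consumes.

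Three limitations remain. (1) For $\varepsilon>H^{7/8}$, we prove a separation but do not determine the exact rate. (2) The lower bound concerns synchronous and IID sampling. It does not cover learners that choose which pair to query, since they can concentrate their samples on the current stage. (3) The hard games have state-dependent action sets and a size that is a large polynomial in $H$, which we have not optimized.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Fix a pair and a refresh at which $0\le V_{t_0}\le H$, and condition on the past. Write $\sigma^2=\sigma^2(V_{t_0})$ and $Z=Y-\theta(Y-Y')^2$. Since $\theta H\le1$,
$$\mathbb EZ=PV_{t_0}-2\theta\sigma^2,\qquad|Z-\mathbb EZ|\le2H,\qquad\operatorname{Var}Z\le2\sigma^2+4\theta^2H^2\sigma^2\le6\sigma^2.$$
By Bernstein's inequality and the AM–GM inequality, except with probability $2e^{-\Lambda}$,
$$|G-\mathbb EZ|\le\sqrt{\frac{12\sigma^2\Lambda}{n_1}}+\frac{4H\Lambda}{3n_1}\le2\theta\sigma^2+\frac{3\Lambda}{\theta n_1}\le2\theta\sigma^2+\tau.$$

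For $t>t_0$, the error of the accumulated corrections is a sum of at most $Ln_2$ martingale differences, each with range $v/n_2$. By the Azuma–Hoeffding inequality, it exceeds $\tau$ in absolute value with probability at most $2\exp(-2\tau^2n_2/(Lv^2))\le2e^{-\Lambda}$.

There is one such event per pair and phase, so with probability at least $1-\delta$ none of them fails. On this event, we argue by induction. Every policy certifies the initial values $V\equiv0$. Suppose that all values up to $V_t$ were certified. They then lie in $[0,H]$, and
$$PV_t-4\theta\sigma^2(V_{t_0})-2\tau\le G\le PV_t+2\tau.$$
Subtracting $2\tau$ and rounding gives the stated bounds on $Q_t$.

If the value of $s$ increases, then $V_{t+1}(s)\le Q_t(s,a)\le r(s,a)+\gamma PV_{t+1}(s,a)$ for the new action at a Max state, and for all actions at a Min state. If it does not increase, the old inequalities persist because $V_{t+1}\ge V_t$. Hence $V_{t+1}$ is certified. $\blacksquare$

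### A.2 Proof of Theorem 1

By Lemma 2, an epoch that starts with $e_0\le u$ ends with
$$e_T\le\|\Psi_T\|_\infty\le2ue^{-3}+u/4\le u/2.$$
Initially $e_0\le H$, so the output satisfies $V^*-\varepsilon\le V\le V^\pi\le V^*$.

An epoch uses at most $2n_1\lceil T/L\rceil+Tn_2$ rounds, where
$$n_1=O(\Lambda H^3/u^2),\qquad\lceil T/L\rceil=O(1+u/\sqrt H),\qquad n_2=O(\Lambda H^{3/2}/u).$$
This is $O(\Lambda(H^3/u^2+H^{5/2}/u))$, and the sum over epochs is geometric.

All values are multiples of the current $\tau$, since $v=160\tau$ and $\tau$ halves between epochs. It therefore suffices to store $V_t$, $V_{t-1}$, $\pi$, and three integer running sums per pair. We stop if a value ever exceeds $H$, which does not happen on the event of Lemma 1. Each stored number then takes $O(\Lambda+\log(H/\varepsilon))$ bits. $\blacksquare$

### A.3 Proof of Lemma 3

**Rewards.** Let $\tilde r=g+\Phi-\gamma P\Phi$. For an action of a site, a test state, a claim state or the root, the next level $\ell'$ is deterministic, and $\tilde r=B\ell'/H\in[-1/4,1/4]$. An end hub has an additional term of size at most $1/2$, and a hub of stage 0 has one of size at most $\rho/H\le1/16$. Thus $|\tilde r|\le1$. None of these quantities depends on the hidden variables, since $j_1$ is fixed.

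For the values, we use induction on $k$. In stage 0, $w=\rho$ in on ladders and $w=0$ in off ladders. Now let $k\ge1$. Every challenge of the claim $j_k$ leads to an on ladder. Every other claim has a challenge that leads to an off ladder. We call a test state *matching* if $b=\chi_{j_k}(z)$. The claim $j_k$ is available exactly at the matching states.

**Off ladders.** Let $x$ be the largest value of $w$ over the hubs of the ladder, and suppose $x>2kB$. Every claim state has value at most $x$, so every test state has value at most $x+B$. A false claim has value at most $2(k-1)B$. A non-matching test state therefore has value at most
$$\max\{x-B,\ B+2(k-1)B\}=x-B.$$
Each action of a site reaches a matching state with probability exactly $1/2$, so every site has value at most $\gamma x$. The same bound holds at the end hubs. Hence $x\le\gamma x$, a contradiction.

**On ladders.** Let $f(\ell)=\rho(1-2\ell^2/H)\in[\rho/2,\rho]$. Let $x$ be the largest value of $f-w$ over the hubs of the ladder, and suppose $x>0$. By claiming $j_k$, Max obtains at least $B+\gamma^2f(\ell+1)-x$ at a matching test state. By moving down, Max obtains at least $-B+\gamma^2f(\ell-1)-x$ at any test state.

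The marked action reaches a matching state with probability $(1+\eta)/2$, and
$$\tfrac{1+\eta}2f(\ell+1)+\tfrac{1-\eta}2f(\ell-1)=f(\ell)-\tfrac{2\rho}H(1+2\eta\ell).$$
Using $1-\gamma^3\le3/H$, $\gamma\ge3/4$ and $4\rho/H\le1/4$, the value of the site is at least
$$f(\ell)-\gamma x+\gamma\eta B-\frac{5\rho}H-\frac{4\rho}H\eta B\ \ge\ f(\ell)-\gamma x+\frac{\eta B}2-\frac{5\rho}H\ =\ f(\ell)-\gamma x.$$

At an end hub, the expected next value of $f$ is $f(B)+\frac{2\rho}H\cdot\frac{2B-1}{2B}\ge f(B)+\rho/H$. Discounting removes at most $\rho/H$, so again $w\ge f-\gamma x$. Hence $x\le\gamma x$, a contradiction. $\blacksquare$

### A.4 Proof of Lemma 5

We use the following form of Talagrand's inequality (Talagrand, 1988). If $F:\mathbb R^N\to\mathbb R$ is convex and $\kappa$-Lipschitz in the Euclidean norm, and $\mathbf b$ is uniform on $\{\pm1\}^N$, then
$$\mathbb E\exp\big(x(F(\mathbf b)-\mathbb EF(\mathbf b))\big)\le\exp(Cx^2\kappa^2)\qquad\text{for all }x\in\mathbb R.$$

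We first treat one site. Its data in a phase is $X=(\mathbf z,\mathbf b)=(z_{a,i},b_{a,i})_{a\in[m],i\in[n]}$. A subscript 0 refers to blank data, and $I$ denotes mutual information.

**Lemma 6.** *Let $W$ be a randomized function of $X$. Let $q_0$ be its law on blank data, and let $q_{a,j}$ be its law when the ladder is on, the marked action is $a$, and the key is $j$. Then, with $\lambda=C\Gamma\eta^2/m$,*
$$\frac1{mJ}\sum_{a,j}\mathrm{KL}(q_{a,j}\|q_0)\le\lambda I_0(W;X)+\zeta.$$

*Proof.* Let $S_{a,j}=\sum_ib_{a,i}\chi_j(z_{a,i})$ and $\beta=\operatorname{artanh}\eta\le2\eta$. The likelihood ratio of $X$ against blank data is
$$L_{a,j}=(1-\eta^2)^{n/2}e^{\beta S_{a,j}}.$$
By data processing and the bound $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(q_{a,j}\|q_0)\le\mathbb E_0\big(\mathbb E_0[L_{a,j}-1\mid W,\mathbf z]\big)^2.\tag{1}$$

*Truncation.* Given $\mathbf z$, each $S_{a,j}$ is a sum of $n$ uniform signs. Hence $\mathbb E_0L_{a,j}^q\le e^{2q^2/\Gamma}$ for $q\ge0$. Taking $q=\Gamma/8$ gives
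$$\mathbb E_0\big[L_{a,j}^2\mathbf 1\{L_{a,j}>2\}\big]\le2^{2-q}e^{2q^2/\Gamma}\le4e^{-\Gamma/20}\le4H^{-20}.$$
Let $Y_{a,j}=\min\{L_{a,j},2\}-\mathbb E_0\min\{L_{a,j},2\}$. Then
$$\mathbb E_0[Y_{a,j}\mid\mathbf z]=0,\qquad|Y_{a,j}|\le2,\qquad\mathbb E_0(L_{a,j}-1-Y_{a,j})^2\le4H^{-20}.$$

*Concentration.* Call $\mathbf z$ *good* if no action sees the same $z$ more than $\Gamma$ times. Since $n\le J$, this fails with probability at most $mJ/\Gamma!\le H^{-20}$. Fix a good $\mathbf z$. By Parseval's identity, the linear map $\mathbf b\mapsto S$ satisfies, for all real $\mathbf b$,
$$\|S\|_2^2=J\sum_{a,z}\Big(\sum_{i:z_{a,i}=z}b_{a,i}\Big)^2\le J\Gamma\|\mathbf b\|_2^2.$$

As a function of $S_{a,j}$, the quantity $\min\{L_{a,j},2\}$ is a difference of two convex $2\beta$-Lipschitz functions. To see this, add and subtract $2\beta(S_{a,j}-s_0)_+$, where $s_0$ is the point at which $L_{a,j}=2$. For a unit vector $\phi\in\mathbb R^{mJ}$, group the terms of $\langle\phi,Y\rangle$ according to the signs of $\phi$. This writes $\langle\phi,Y\rangle$ as a difference of two convex $2\beta\sqrt{J\Gamma}$-Lipschitz functions of $\mathbf b$. Talagrand's inequality and Cauchy–Schwarz now give
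$$\mathbb E_0\big[e^{x\langle\phi,Y\rangle}\mid\mathbf z\big]\le e^{x^2\omega/2},\qquad\omega=C\eta^2J\Gamma.$$

*Information.* By the Donsker–Varadhan inequality, every law $\nu$ of $\mathbf b$ therefore satisfies $\|\mathbb E_\nu Y\|_2^2\le2\omega\,\mathrm{KL}(\nu\|\mathrm{uniform})$. Apply this to the conditional law of $\mathbf b$ given $(W,\mathbf z)$ and average:
$$\mathbb E_0\big[\|\mathbb E_0[Y\mid W,\mathbf z]\|_2^2\,\mathbf 1\{\mathbf z\text{ good}\}\big]\le2\omega I_0(W;\mathbf b\mid\mathbf z)\le2\omega I_0(W;X).$$
The average of (1) over $(a,j)$ is thus at most $4\omega I_0(W;X)/(mJ)+16H^{-20}$. $\blacksquare$

*Proof of Lemma 5.* Fix the keys, and let $\bar p$ be the law of $W$ averaged over the marked actions $\mathbf a$. The function $\sqrt h$ is a metric, $2h\le\mathrm{KL}$, and $h$ is at most the total variation distance. Lemma 4 therefore gives
$$\mathbb E_{\mathbf a}h(p_{\Theta_{>t}},p_0)\le2\,\mathbb E_{\mathbf a}h(p_{\Theta_{>t}},\bar p)+2h(\bar p,p_0)\le I(\mathbf a;W)+2\zeta.$$

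Order the sites, and let $X_p$ be the data of site $p$. The pairs $(a_p,X_p)$ are independent. In particular, $a_{<p}$ is independent of $(a_p,W)$ given $X_{<p}$. Hence
$$I(\mathbf a;W)=\sum_pI(a_p;W,a_{<p})\le\sum_pI(a_p;W,X_{<p}).$$

In the $p$th term, replace the data of all other sites by blank data. By Lemma 4, this changes the joint law of $(a_p,W,X_{<p})$ by at most $\zeta$. The term then changes by at most $\zeta\log m+h_{\rm bin}(\zeta)\le C\zeta\log H$, where $h_{\rm bin}$ is the binary entropy. Indeed, the two laws are mixtures that share a component of weight $1-\zeta$. The conditional entropy of $a_p$ under such a mixture lies between the average over its components and this average plus $h_{\rm bin}(\zeta)$.

After the replacement, the term is zero if the ladder of $p$ is off. Whether the ladder is on or off, the term is at most
$$\mathbb E_0\,\frac1m\sum_a\mathrm{KL}\big(q_{a,j_k}(\cdot\mid X_{<p})\,\|\,q_0(\cdot\mid X_{<p})\big).$$
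Here $k$ is the stage of $p$, and the laws are those of Lemma 6 for the map $X_p\mapsto W$, with $X_{<p}$ fixed and the later sites blank. This bound depends on the keys only through $j_k$, which is uniform because $k\ge2$. By Lemma 6, its average over the keys is at most $\lambda I_0(W;X_p\mid X_{<p})+\zeta$.

By the chain rule, these conditional informations sum to at most $M$. The total is at most $\lambda M+CR\zeta\log H\le\lambda M+H^{-2}$. $\blacksquare$

### A.5 Proof of Theorem 2

We need a weak form of the subadditivity of Hellinger distance. Sharper forms are known (Foster et al., 2024), and we include a proof for completeness.

**Lemma 7.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence of finite random variables. Let $h_t$ be the squared Hellinger distance between their $t$th transition kernels, as a function of the history. If $\mathbb E_{\mathbb Q}\sum_th_t\le\xi$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le4\xi^{1/3}$.*

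*Proof.* Assume $0<\xi\le1$, and let $\kappa=\xi^{2/3}$. Let $\mathbb P'$ use the kernel of $\mathbb P$ at step $t$ if $h_1+\dots+h_t\le\kappa$, and the kernel of $\mathbb Q$ otherwise. Along every path, the one-step distances between $\mathbb P'$ and $\mathbb Q$ sum to at most $\kappa$. Backward induction on the affinity $1-h$, using $(1-x)(1-y)\ge1-x-y$, gives $h(\mathbb P',\mathbb Q)\le\kappa$. Hence $\mathrm{TV}(\mathbb P',\mathbb Q)\le\sqrt{2\kappa}$.

The laws $\mathbb P$ and $\mathbb P'$ agree on every path outside $A=\{\sum_th_t>\kappa\}$. By Markov's inequality,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P'(A)\le\xi/\kappa+\sqrt{2\kappa}.$$
Adding the two bounds proves the claim. $\blacksquare$

*Proof of Theorem 2.* We use the games of Section 4 with
$$D=\max\left\{1,\left\lfloor\min\left\{\frac{4\varepsilon}B,\ \frac{c_1}{\eta\sqrt{B\mu}\,\log H}\right\}\right\rfloor\right\},$$
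where $c_1$ is a small absolute constant. Then $Dn$ is at least the stated bound, so it suffices to show that $D$ phases are not enough.

**Reduction to one bit.** By Lemma 3, the values $V^*$ of the two successors of the root differ by at least $(\rho-2DB)/2\ge4\varepsilon$, in favor of the on ladder. Values within $\varepsilon$ of $V^*$ thus reveal the first bit of $j_{D+1}$. The wrong action at the root loses at least $4\gamma\varepsilon\ge3\varepsilon$. An $\varepsilon$-optimal policy takes it with probability at most $1/3$, and so also reveals this bit.

**An auxiliary process.** Let $\Theta$ consist of all keys and marked actions, and let $W_t$ be the memory after phase $t$. Let $X^t_{\le t}$ be the data of the sites of stages $1,\dots,t$ in phase $t$. Samples from states other than sites do not depend on $\Theta$, and we treat them as internal randomness of the learner.

Let $\mathbb P$ be the law of
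$$(\Theta,\ X^1_{\le1},\ W_1,\ \dots,\ X^D_{\le D},\ W_D).$$
Let $\mathbb Q$ be its law when, in each phase $t$, the stages after $t$ supply blank data. The two laws differ only in the kernels of the variables $W_t$. The distance $h_t$ between these kernels is a function of $(W_{t-1},X^t_{\le t},\Theta_{>t})$ with values in $[0,1]$.

Under $\mathbb Q$, the memory $W_{t-1}$ and the phase-$t$ data of the stages before $t$ depend only on $j_1,\dots,j_t$ and the marked actions of those stages. In particular, the marked actions of stage $t$ are independent of these variables and of $\Theta_{>t}$. By Lemma 4, making the phase-$t$ data of stage $t$ blank changes the law of $(W_{t-1},X^t_{\le t},\Theta_{>t})$ by at most $\zeta$. After this change, $(W_{t-1},X^t_{\le t})$ is independent of $\Theta_{>t}$.

**Conclusion.** For $t=D$, this shows that the learner guesses the first bit of $j_{D+1}$ with probability at most $1/2+\zeta$ under $\mathbb Q$. If $D=1$, then $\mathbb P=\mathbb Q$ and we are done.

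Otherwise, note that $h_D=0$. For $t<D$, apply Lemma 5 conditionally on $(W_{t-1},X^t_{\le t})$, with $M=\mu K\le8\mu mdDB$. This gives
$$\mathbb E_{\mathbb Q}\sum_th_t\le D\Big(\frac{C\Gamma\eta^2M}m+H^{-2}+\zeta\Big)\le C'D^2B\eta^2\mu\log^2H+\frac2H\le C'c_1^2+\frac2H.$$
By Lemma 7, for small $c_1$ and large $H$, the success probability under $\mathbb P$ is below $2/3$. This is an average over the family, so it is below $2/3$ for some game.

**With stored samples.** Take $C\eta^{-2}\log H$ rounds. By Hoeffding's inequality and a union bound, with high probability the sample mean of $b\chi_j(z)$ is within $\eta/3$ of its expectation for every site, action and $j$. This expectation is $\eta$ for the marked action and true key in an on ladder, and zero otherwise. The learner thus identifies $P$ exactly and can solve the game. $\blacksquare$

**Extension to IID Sampling.** Suppose that each sample comes from an independent, uniformly random pair, and that the memory bound applies after every sample. A batch of $\lfloor nK/2\rfloor$ samples visits no pair more than $n$ times, except with probability $Ke^{-n/6}$. It can therefore be simulated from one phase. The proof above allows arbitrary processing within a phase, and $DKe^{-n/6}=o(1)$, so $\Omega(DnK)$ samples are necessary. Conversely, one round can be collected from $O(K\log K)$ samples in expectation. Both theorems thus hold for the number of samples per pair, up to logarithmic factors.

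### A.6 Proof of Corollary 1

We first recall the standard lower bound $\Omega(H^3/\varepsilon^2)$, which holds for any memory (cf. Azar et al., 2013). Let $x=16\varepsilon/H$, and let Max choose between two states with reward 1. They fall into an absorbing state with reward 0 with probabilities $1/H$ and $(1+x)/H$, in an unknown order. The wrong choice loses
$$\frac{\gamma^2Hx}{(1+\gamma)(1+\gamma+\gamma x)}\ge3\varepsilon$$
for large $H$. The KL divergence between the two orders is $O(x^2/H)$ per round, so $\Omega(H/x^2)=\Omega(H^3/\varepsilon^2)$ rounds are necessary.

For $\varepsilon\le\sqrt H$, this matches Theorem 1. For $\varepsilon\ge\sqrt H$ and polylogarithmic $\mu$, Theorem 2 gives
$$\tilde\Omega\left(\frac{H^3}{\varepsilon^2}\min\Big\{\frac\varepsilon{\sqrt H},\frac{H^{5/4}}\varepsilon\Big\}\right).$$
The first entry of the minimum is the smaller one when $\varepsilon\le H^{7/8}$, which proves part 1. The second entry is always at least $H^{1/4}$, which proves part 2.

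In part 3, the first entry of the minimum in Theorem 2 is at least $H^\kappa$. The second entry must therefore be $\tilde O(1)$, which requires $\mu=\tilde\Omega(H^{5/2}/\varepsilon^2)$. $\blacksquare$
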